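# Optimal Omnibus Goodness-of-Fit Tests for Latent Class Models with Ordinal Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent class model describes $J$ ordinal items by $K$ classes, within which the items are independent binomial variables with $M$ trials. Existing guarantees for checking this model with many items assume that the truth has few, well-separated classes. We test the model against every distribution of latent profiles, discrete or continuous, and measure misfit by total variation over all $(M+1)^J$ response patterns. For $M\ge2$ and fixed $K$, the minimax sample size for detecting misfit $\varepsilon$ is of order $J/\varepsilon^2$, without logarithmic factors. For arbitrary $K$, a sample of size $J(2K/\varepsilon)^C$ suffices. No separation, balance, rank or label recovery condition is needed. The test statistic is a finite-sample upper confidence bound on the error of a fitted $K$-class model, and remains valid when the model is false. For binary items, the same problem requires a sample exponential in $J$.

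**Keywords:** ordinal data; latent class model; goodness of fit; total variation; minimax testing

## 1. Introduction

Rating scales, graded test items and genotype counts record $J$ ordered responses with values in $\{0,\dots,M\}$ for each of $N$ subjects. The latent class model (Goodman, 1974) attributes all dependence among the responses to membership in one of $K$ unobserved classes. Before interpreting the classes, an analyst needs to know whether $K$ classes describe the population at all.

Qing (2026) addresses this question for binomial items through the largest singular value of a normalized residual matrix. The resulting sequential test estimates $K$ consistently when $JK\log(JK)=o(N)$, the classes are balanced and strongly separated, and all labels can be recovered. Its guarantees therefore presuppose a small class structure. Outside that setting, acceptance does not imply fit: the test can accept a model whose total variation distance from the truth tends to one (Remark 1).

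An omnibus guarantee seems out of reach, because almost all cells of the response table are empty. Against unrestricted alternatives, testing needs at least the square root of the number of cells (Paninski, 2008; Acharya et al., 2015). Psychometricians consequently check low-order margins (Maydeu-Olivares and Joe, 2006), without control of the full table. Rank-based estimators of $K$ need a singular value gap (Kwon and Mbakop, 2021; Lyu and Gu, 2025).

The closest minimax results concern other settings. Gassiat and Naulet (2026) estimate the order of a Gaussian mixture with bounds on its order, weights and separation. Doss et al. (2023) obtain the rate $\sqrt{J/N}$ for estimating a correctly specified Gaussian mixture density. Liu et al. (2022) select the order approximately for univariate Gaussian mixtures. Kania et al. (2025) allow arbitrary mixing distributions for a single binomial count, and show that two trials suffice to test homogeneity.

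We show that the full table can be tested with a sample linear in $J$. To our knowledge, no bound polynomial in $J$ was previously available for this problem.

- For $M\ge2$, we construct a fitted model and an upper confidence bound on its total variation error that is valid under every latent distribution (Theorem 1).
- For fixed $K$, the minimax sample size is of order $J/\varepsilon^2$. Thus $J=o(N)$ is exactly the condition for consistent omnibus testing. Growing $K$ costs only a polynomial factor (Theorem 2).
- For $M=1$, the sample size must be exponential in $J$. For $M\ge2$, a null hypothesis of approximate fit requires a sample exponential in $\sqrt J$ (Theorem 3).

The main step is to certify from data that almost all subjects have response distributions near one linear space of dimension $O(J)$. Two trials per item make squared conditional means estimable, and squares cannot cancel between subjects.

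Several ingredients are borrowed. Nonnegative functions vanishing on the atoms are classical (Lindsay, 1989; Vandermeulen and Scott, 2019), and multilinear ones vanishing there appear in Chen and Moitra (2019) and Gordon et al. (2023). We use spectral projection as in Vempala and Wang (2004), and the minimum distance method of Yatracos (1985). The successive tensor projections in Lemma 5 adapt a device of Oseledets (2011), Li and Liu (2022) and Diakonikolas and Kane (2024). The last two papers use it to learn mixtures with a known bound on the number of components.

Section 2 states the problem, and Section 3 constructs the statistic. Section 4 gives the algorithms, Section 5 establishes optimality, and Section 6 concludes. The appendices contain the proofs.

## 2. Model and problem

### 2.1. Latent class model

Fix $M\ge1$ and $\delta\in(0,1/2)$, and put $\mathcal C=[\delta,1-\delta]^J$. Positive constants $c,C,C_0,C_1,\dots$ depend only on $M$ and $\delta$.

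**Definition 1.** Let $\mu$ be any probability measure on $[0,1]^J$. Each subject independently draws a profile $\theta\sim\mu$ and then gives independent responses $R_j\sim\mathrm{Binomial}(M,\theta_j)$. The $K$-class model $\mathcal N_K$ consists of the probability measures supported on at most $K$ points of $\mathcal C$.

The restriction to $\mathcal C$ is Assumption 1 of Qing (2026), and we impose it only under the null. Our class memberships are random, as in that paper's simulations, whereas its theory conditions on them. General $\mu$ covers any number of classes, mixed membership and continuous traits of any dimension.

For each item, place $R_j$ ones uniformly at random among $M$ slots. This gives $M$ vectors in $\{0,1\}^J$ which, given $\theta$, are independent with law $p_\theta=\bigotimes_j\mathrm{Bernoulli}(\theta_j)$. The responses can be recovered from these vectors, so the operation preserves total variation distances. We work with
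$$P_\theta=p_\theta^{\otimes M},\qquad P_\mu=\int P_\theta\,d\mu(\theta).$$
When $M\ge2$, the first two vectors are called $X$ and $X'$.

We write $Pf$ for an expectation and $z_B$ for the restriction of a vector to $B\subseteq[J]$. Vector norms are Euclidean. For signed measures, $\operatorname{dist}(g,\mathcal L)$ is the $\ell_1$ distance to a linear space, and $\|g\|_{\mathcal A}=\sup_{A\in\mathcal A}|g(A)|$.

### 2.2. Problem statement

Define the misfit
$$d_K(\mu)=\inf_{\nu\in\mathcal N_K}\mathrm{TV}(P_\mu,P_\nu),\qquad \mathrm{TV}(P,Q)=\tfrac12\|P-Q\|_1 .$$
For $\varepsilon\in(0,1)$, we test
$$H_0:\mu\in\mathcal N_K\qquad\text{against}\qquad H_1:d_K(\mu)\ge\varepsilon .$$
Let $N^*(K,J,\varepsilon)$ be the smallest sample size at which some test has both worst-case error probabilities at most $1/4$.

## 3. Test statistic

Throughout Sections 3 and 4, $M\ge2$. We first bound total variation by a few population quantities and then estimate them.

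### 3.1. Ideal misfit bound

Let $\mathcal V\subseteq\mathbb R^J$ be a subspace of dimension at most $K$, with orthogonal projection $\Pi$. Write
$$z^\perp=z-\Pi z,\qquad \tau(\mu)=\int\|\theta^\perp\|^2\,d\mu(\theta).$$

**Definition 2.** Let $\eta\ge0$ and $\Lambda\ge1$. An $(\eta,\Lambda)$-certificate family for $\mathcal V$ is a collection of pairs $(q_a,\mathcal L_a)$. Each $q_a$ is a real function on $\{0,1\}^{MJ}$, and each $\mathcal L_a$ is a linear space of signed measures of dimension at most $\Lambda J$. We require the following.

- **(C1)** For every $a$ and $\theta\in[0,1]^J$, $\ \operatorname{dist}(P_\theta,\mathcal L_a)\le\eta+\Lambda\|\theta^\perp\|^2+P_\theta q_a$.
- **(C2)** For every $\nu\in\mathcal N_K$, some $a$ satisfies $P_\nu q_a\le\eta+\Lambda\tau(\nu)$.
- **(C3)** If $\widehat P$ is the empirical law of $n$ independent draws from any $P$, then $\mathbb E\sup_a|(\widehat P-P)q_a|\le\Lambda\sqrt{J/n}$.

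The next two propositions are the core of the paper. The first has no additive error and yields the exact rate. The second has polynomial dependence on $K$.

**Proposition 1.** Every such $\mathcal V$ has a $(0,e^{CK^2})$-certificate family.

**Proposition 2.** For each $\eta\in(0,1)$, every such $\mathcal V$ has a finite $(\eta,(2K/\eta)^C)$-certificate family.

Let $\mathcal A_a$ be the class of sets $\{g>0\}$ with $g\in\mathcal L_a$.

**Lemma 1.** For every $a$ and all mixing measures $\mu,\nu$,
$$\mathrm{TV}(P_\mu,P_\nu)\le\|P_\mu-P_\nu\|_{\mathcal A_a}+2\eta+\Lambda\{\tau(\mu)+\tau(\nu)\}+P_\mu q_a+P_\nu q_a .$$

### 3.2. Practical test statistic

Suppose $N\ge3J$. Take three disjoint samples of size $n=\lfloor N/3\rfloor$, with empirical laws $\widehat P_1,\widehat P_2,\widehat P_3$, and put $\rho=\sqrt{J/n}\le1$. Let $\mathcal V$ be spanned by eigenvectors for the $\min(K,J)$ largest eigenvalues of $\widehat P_1(XX'^\top+X'X^\top)$. Set
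$$\hat\tau=\widehat P_2\langle X^\perp,X'^\perp\rangle .$$

**Lemma 2.** For every $\mu$, given $\mathcal V$, the statistic $\hat\tau$ has mean $\tau(\mu)$ and variance at most $2\rho^2\{1+\tau(\mu)\}$. If $\mu\in\mathcal N_K$, then $\mathbb E\,\tau(\mu)\le CK\rho$.

Fix $\eta\in[0,1)$ and $\alpha\in(0,1/2)$. Use the family of Proposition 1 if $\eta=0$, and that of Proposition 2 otherwise. Let $\hat a$ minimize $\widehat P_2q_a$. Let $\hat\nu_K$ minimize
$$\Delta(\nu)=\|\widehat P_3-P_\nu\|_{\mathcal A_{\hat a}}+\Lambda\tau(\nu)+P_\nu q_{\hat a}$$
over $\mathcal N_K$. Both minima exist by compactness. With $C_0$ a sufficiently large constant, the test statistic is
$$U_K=\Delta(\hat\nu_K)+2\Lambda\hat\tau+\widehat P_2q_{\hat a}+2\eta+C_0\Lambda\rho/\alpha .$$

**Theorem 1 (Certified fit).** Let $M\ge2$ and $N\ge3J$. Put $\kappa=e^{K^2}$ if $\eta=0$, and $\kappa=2K/\eta$ otherwise.

1. For every $\mu$ on $[0,1]^J$, with probability at least $1-\alpha$,
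$$d_K(\mu)\le \mathrm{TV}(P_\mu,P_{\hat\nu_K})\le U_K .$$
2. For every $\mu\in\mathcal N_K$, with probability at least $1-\alpha$,
$$U_K\le4\eta+\frac{\kappa^C}{\alpha}\sqrt{\frac JN}.$$

The null classes may be arbitrarily close, arbitrarily rare or linearly dependent. No subject is ever assigned to a class.

## 4. Algorithms

### 4.1. Testing and selecting the number of classes

**Algorithm 1 (Test).** Compute $U_K$ with $\eta=0$ or $\eta=\varepsilon/8$, whichever gives the smaller sample size in (1). Reject $H_0$ if $U_K\ge\varepsilon$.

By Theorem 1, both error probabilities are at most $\alpha$ when
$$N\ge \alpha^{-2}J\min\{e^{CK^2}\varepsilon^{-2},\ (2K/\varepsilon)^C\}.\tag{1}$$

**Algorithm 2 (Selection).** For $k=1,\dots,N$, compute $U_k$ with $\eta=\varepsilon/8$ and level $\alpha/\{k(k+1)\}$. Return the first $\hat K$ with $U_{\hat K}<\varepsilon$, together with $\hat\nu_{\hat K}$. If there is none, return no model.

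Theorem 1 and a union bound give the following.

**Corollary 1.** For every $\mu$, the probability that Algorithm 2 returns a model with total variation error at least $\varepsilon$ is at most $\alpha$. If $\mu\in\mathcal N_K$ and $N\ge\alpha^{-2}J(2K/\varepsilon)^C$, it returns $\hat K\le K$ with probability at least $1-\alpha$. If also $d_k(\mu)\ge\varepsilon$ for all $k<K$, then $\hat K=K$ with probability at least $1-2\alpha$.

### 4.2. Computation

**Proposition 3.** Fix $K$ and let $\eta>0$. A randomized variant of $(\hat\nu_K,U_K)$ satisfies Theorem 1 with $5\eta$ in place of $4\eta$. Its expected running time is polynomial in $N$, $J$ and $1/\eta$, with exact real arithmetic and eigendecomposition.

We do not claim polynomial time for $\eta=0$ or for growing $K$.

## 5. Minimax optimality

**Theorem 2 (Optimal sample size).** Let $M\ge2$. For all $K,J,\varepsilon$,
$$N^*(K,J,\varepsilon)\le J\min\{e^{CK^2}\varepsilon^{-2},\ (2K/\varepsilon)^C\}.$$
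If $J\ge K$ and $\varepsilon\le c/K$, then
$$N^*(K,J,\varepsilon)\ge \frac{cJ}{K^4\varepsilon^2}.$$
If $J\ge C\log(2K)$ and $\varepsilon\le1/2$, then $N^*(K,J,\varepsilon)\ge c\sqrt K$.

For fixed $K$, the minimax sample size is therefore of order $J/\varepsilon^2$. As $N\to\infty$, every fixed misfit can be detected consistently if and only if $J=o(N)$. The last bound shows that a polynomial cost in $K$ cannot be avoided when $J$ is of order $\log K$.

The next theorem shows that both the second trial and the exactness of the null are essential.

**Theorem 3 (Two exponential barriers).** Consider either of the following cases.

- **(a)** $M=1$, the null is $\mathcal N_K$, and $x=J$.
- **(b)** $M\ge2$, the null is $\{\mu:d_K(\mu)\le\varepsilon\}$, and $x=\varepsilon\sqrt J$.

If $\max(K,N)\le e^{cx}$, every test against $\{\mu:d_K(\mu)\ge1-Ce^{-cx}\}$ has worst-case error probabilities summing to at least $1-Ce^{-cx}$.

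The empirical table gives $N^*\le C2^J/\varepsilon^2$ when $M=1$. So for fixed $K$ and $\varepsilon$, passing from two response categories to three lowers $N^*$ from $e^{\Theta(J)}$ to $O(J)$. All our lower bounds use finitely many classes with profiles in $\mathcal C$.

**Remark 1.** Let $M\ge2$ and $J=\lfloor\sqrt N\rfloor$. There are mixing measures with $d_1(\mu)\to1$ for which both algorithms of Qing (2026), at their default thresholds, select one class with probability tending to one. Algorithm 1 rejects these measures. They have many classes and lie outside that paper's assumptions.

## 6. Conclusion

With at least three categories, a binomial latent class model can be checked against all latent distributions using a sample linear in the number of items. The check controls the probability of every set of response patterns.

Our constants are large, and practical calibration remains to be developed. The proofs use the binomial specification, so other ordinal item families need further ideas. It also remains open whether $K^CJ/\varepsilon^2$ subjects suffice, and whether the exact rate is attainable in polynomial time.

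## Appendix A. Technical proofs

Lemmas 3–6 are stated and proved in Appendix B. We write $A\lesssim A'$ for $A\le e^{CK^2}A'$. We often use the trivial bound $\operatorname{dist}(P_\theta,\mathcal L)\le1$.

### A.1. Proof of Proposition 1

Index the family by lists $a=(a_1,\dots,a_m)$, with $0\le m\le K$, of points of $\mathcal V$ within distance one of $\mathcal C$. Assign each item independently and uniformly to one of the blocks $B_1,\dots,B_K$. Given the blocks, draw independent frequencies $w_k\in\mathbb R^{B_k}$ as in Lemma 4. Let $\mathbb E_*$ denote expectation over these choices. With $\Phi_w$ as in Lemma 4, define
$$f_a(z)=\prod_{k\le m}\{\Phi_{w_k}(z)-\Phi_{w_k}(a_k)\},\qquad q_a^0=\mathbb E_*\operatorname{Re}\big[f_a(X)\overline{f_a(X')}\big].$$
The polynomial $f_a$ is multilinear, so $P_\theta q_a^0=\mathbb E_*|f_a(\theta)|^2\ge0$. It vanishes at each $a_k$. On $[-1,2]^J$, its modulus and Lipschitz constant are at most $C^K$.

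**Condition (C1).** We may assume $\|\theta^\perp\|\le1$, so that $y=\Pi\theta\in[-1,2]^J$. Take $G_a$ and $\mathcal L_a$ from Lemma 3. The product $\prod_k\min\{1,\|(z-a_k)_{B_k}\|\}$ is $K$-Lipschitz in $z$. Hence
$$G_a(\theta)\le2G_a(y)+2K^2\|\theta^\perp\|^2 .$$
Applying Lemma 4 in each block gives
$$G_a(y)\lesssim\mathbb E_*|f_a(y)|^2\lesssim P_\theta q_a^0+\|\theta^\perp\|^2 .$$
Lemma 3 now yields (C1) for $q_a=e^{CK^2}q_a^0$, with $C$ large enough.

**Condition (C2).** Let $a$ list the projections $\Pi\theta$ of those atoms of $\nu$ with $\|\theta^\perp\|\le1$. These atoms satisfy $|f_a(\theta)|\le C^K\|\theta^\perp\|$ by the Lipschitz bound. The other atoms satisfy it by the bound on the modulus. Thus $P_\nu q_a\lesssim\tau(\nu)$.

**Condition (C3).** Expand $f_a(X)\overline{f_a(X')}$ in the at most $4^K$ functions
$$\prod_{k\in S}\Phi_{w_k}(X)\prod_{k\in S'}\overline{\Phi_{w_k}(X')},\qquad S,S'\subseteq[K].$$
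These functions do not depend on $a$, and both they and their coefficients have modulus at most $C^K$. Bounding each empirical error by its standard deviation gives $\mathbb E\sup_a|(\widehat P-P)q_a|\lesssim n^{-1/2}$. ∎

### A.2. Proof of Proposition 2

**Step 1. Blocks.** Fix $a=(a_1,\dots,a_K)\in\mathcal C^K$, and let $\mathcal U=\mathcal V+\operatorname{span}(a_1,\dots,a_K)$. Put $m_0=\lceil4C_2+2\rceil$, with $C_2$ from Lemma 5. Assign the items independently and uniformly to $m_0$ blocks.

For $d=a_l-a_k$ and each block $B$, we have $\mathbb E e^{\|d_B\|^2}\le e^{2\|d\|^2/m_0}$, because $|d_j|\le1$. By Markov's inequality, with probability at least $1/2$,
$$\|d_B\|^2\le2\|d\|^2/m_0+\log(2m_0K^2)\quad\text{for all }k,l,B.\tag{2}$$
Fix such a partition.

**Step 2. The certificate.** Let $\hat k_B$ minimize $\|(X-a_k)_{B^c}\|$ over $k$, with a fixed rule for ties. Put $\pi_{B,k}(\theta)=P_\theta(\hat k_B=k)$. Let $(q_{B,k},\mathcal S_{B,k})$ be given by Lemma 5, with $Y$ a sufficiently large constant power of $2K/\eta$. Define
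$$q_a=K\sum_{B,k}\mathbf 1\{\hat k_B=k\}\,q_{B,k},\qquad \mathcal L_a=\Big(\bigotimes_B\sum_k\mathcal S_{B,k}\Big)^{\otimes M}.$$
Then $\dim\mathcal L_a\le K^{2m_0M}$ and $|q_a|\le Q:=Y^C$. Different items are independent under $P_\theta$, so
$$P_\theta q_a=K\sum_{B,k}\pi_{B,k}(\theta)\,P_\theta q_{B,k},$$
and every term is nonnegative.

**Step 3. Condition (C1).** Taking $\Lambda\ge Y^{14}$, we may assume $\|\theta^\perp\|\le Y^{-7}$ and $P_\theta q_a\le1$. For each $B$, choose $k$ with $\pi_{B,k}(\theta)\ge1/K$. Then $P_\theta q_{B,k}\le1$, so $p_{\theta_B}$ is within $1/Y$ of $\mathcal S_{B,k}$. Taking tensor products gives
$$\operatorname{dist}(P_\theta,\mathcal L_a)\le(1+1/Y)^{m_0M}-1\le\eta .$$

**Step 4. The value at a listed profile.** Let $d=a_l-a_k$. The event $\hat k_B=k$ implies $\langle (a_l-X)_{B^c},d_{B^c}\rangle\ge\|d_{B^c}\|^2/2$. Hoeffding's inequality gives $\pi_{B,k}(a_l)\le e^{-\|d_{B^c}\|^2/2}$. By Lemma 5 and (2),
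$$\pi_{B,k}(a_l)P_{a_l}q_{B,k}\le Y^{-1}e^{-\|d\|^2/2+(C_2+1/2)\|d_B\|^2}\le Y^{-1}(2m_0K^2)^{C_2+1/2}.$$
Hence $P_{a_l}q_a\le\eta/2$ for every $l$.

**Step 5. Conditions (C2) and (C3).** For $h\le1$, take an $h$-net of the ball of radius $\sqrt J$ in $\mathcal V$, and project its points onto $\mathcal C$. The resulting set $\mathcal Z_h$ has at most $(C\sqrt J/h)^K$ points. Every $\theta\in\mathcal C$ is within $\|\theta^\perp\|+h$ of it. Index the family by $a\in\mathcal Z_h^K$.

Pinsker's inequality gives $\|P_\theta-P_z\|_1\le C\|\theta-z\|$ for $\theta,z\in\mathcal C$. If $a$ lists the net points nearest to the atoms of $\nu$, each atom therefore satisfies
$$P_\theta q_a\le\eta/2+CQ(\|\theta^\perp\|+h)\le\eta+C^2Q^2\|\theta^\perp\|^2/\eta ,$$
where we choose $h=\eta/(4CQ)$. This proves (C2).

The maximal inequality for finitely many bounded functions bounds the expectation in (C3) by $Q\sqrt{2\log(2|\mathcal Z_h|^K)/n}$. This is at most $(2K/\eta)^C\sqrt{J/n}$. We take $\Lambda\ge Q$ large enough for all three conditions. ∎

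### A.3. Proof of Lemma 1

Let $e=P_\mu-P_\nu$ and $g\in\mathcal L_a$. On the symmetric difference of $\{e>0\}$ and $\{g>0\}$, we have $|e|\le|e-g|$. Hence
$$\mathrm{TV}(P_\mu,P_\nu)=e(\{e>0\})\le e(\{g>0\})+\|e-g\|_1 .$$
Choose $g$ nearest to $e$. Since $\operatorname{dist}(\cdot,\mathcal L_a)$ is a seminorm, we can integrate (C1) against $\mu$ and $\nu$ to finish. ∎

### A.4. Proof of Lemma 2

Given $\theta$, write $e=X-\theta$ and $e'=X'-\theta$. Then
$$\langle X^\perp,X'^\perp\rangle=\|\theta^\perp\|^2+\langle\theta^\perp,e+e'\rangle+e^\top(I-\Pi)e' .$$
The last two terms are centered and uncorrelated. Since $\|\theta^\perp\|^2\le J$, the second moment is at most
$$\|\theta^\perp\|^4+\|\theta^\perp\|^2/2+J/16\le2J(1+\|\theta^\perp\|^2).$$
This proves the first claim.

Now let $\mu$ have atoms $\theta_k$ and weights $\pi_k$, for $k\le K$. Let $H,E,E'$ be the $n\times J$ matrices with rows $\theta,e,e'$ in the first sample. Put $\bar E=(E+E')/2$ and $W=(E^\top E'+E'^\top E)/2$. Among projections of its rank, $\Pi$ maximizes the trace against
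$$H^\top H+H^\top\bar E+\bar E^\top H+W .$$
Compare it with a projection whose range contains all the atoms. Writing $x=\|H(I-\Pi)\|_F$, and $\Pi_H$ for projection onto the column space of $H$, we get
$$x^2\le2x\|\Pi_H\bar E\|_F+2K\|W\|,\qquad\text{so}\qquad x^2\le4\|\Pi_H\bar E\|_F^2+4K\|W\| .$$

Here $\mathbb E\|\Pi_H\bar E\|_F^2\le KJ$. For a unit vector $v$, the form $v^\top Wv=\sum_i\langle e_i,v\rangle\langle e_i',v\rangle$ is a sum of independent centered variables with bounded subexponential norms. Bernstein's inequality and a $1/4$-net of size $9^J$ give $\mathbb E\|W\|\le C(\sqrt{nJ}+J)$. Thus $\mathbb Ex^2\le CKn\rho$.

If $n_k$ counts class $k$ in the first sample, then $x^2=\sum_kn_k\|\theta_k^\perp\|^2$. Therefore
$$\tau(\mu)\le2x^2/n+J\sum_k\pi_k\mathbf 1\{n_k<n\pi_k/2\}.$$
By Chebyshev's inequality, the last term has expectation at most $4KJ/n\le4K\rho$. ∎

### A.5. Proof of Theorem 1

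We use two standard facts (Devroye and Lugosi, 2001, Chapters 3–4). The positivity sets of a $D$-dimensional function space have VC dimension at most $D$. A class $\mathcal A$ of VC dimension at most $D$ satisfies $\mathbb E\|\widehat P-P\|_{\mathcal A}\le C\sqrt{D/n}$.

Write $\tau=\tau(\mu)$ and
$$\xi=\|\widehat P_3-P_\mu\|_{\mathcal A_{\hat a}}+\sup_a|(\widehat P_2-P_\mu)q_a|+2\Lambda\big(|\hat\tau-\tau|-\tau/2\big)_+ .$$
Conditioning on the earlier samples, the first two terms have expectation at most $C\Lambda\rho$.

Given $\mathcal V$, the positive part in the third term has expectation at most $2\rho$. For $\tau\le1$, this follows directly from Lemma 2. For $\tau>1$, use $(|z|-\tau/2)_+\le z^2/(2\tau)$. Hence, for large $C_0$, we have $\xi\le C_0\Lambda\rho/\alpha$ with probability at least $1-\alpha/2$.

Since $\tau\le2\hat\tau+2(|\hat\tau-\tau|-\tau/2)_+$, Lemma 1 gives
$$\mathrm{TV}(P_\mu,P_{\hat\nu_K})\le\Delta(\hat\nu_K)+2\Lambda\hat\tau+\widehat P_2q_{\hat a}+2\eta+\xi .$$
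This proves part 1.

If $\mu\in\mathcal N_K$, condition (C2) and the definition of $\xi$ give
$$\widehat P_2q_{\hat a}\le\eta+\Lambda\tau+\xi,\qquad 2\Lambda\hat\tau\le3\Lambda\tau+\xi,\qquad \Delta(\hat\nu_K)\le\Delta(\mu)\le\eta+2\Lambda\tau+3\xi .$$
Consequently
$$U_K\le4\eta+6\Lambda\tau+5\xi+C_0\Lambda\rho/\alpha .$$
By Lemma 2, $\tau\le CK\rho/\alpha$ with probability at least $1-\alpha/2$. Since $K\Lambda\le\kappa^C$, part 2 follows. ∎

### A.6. Proof of Proposition 3

For fixed $K$, the family in A.2 has polynomial size, and each partition is found after at most two trials on average. The spaces in Lemma 5 are built from explicit product functions whose inner products factor over cells. So $q_a$, and a spanning set of $\mathcal L_a$ of bounded size, can be evaluated in polynomial time.

Restrict the minimization of $\Delta$ to the set $\mathcal N'\subseteq\mathcal N_K$ with atoms in $\mathcal Z_{1/n}$ and weights that are multiples of $1/(nJ)$. This set has polynomial size. Rounding $\mu\in\mathcal N_K$ gives $\nu'\in\mathcal N'$ with
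$$\tau(\nu')\le8\tau+CK/n,\qquad \|P_{\nu'}-P_\mu\|_1\le C(\sqrt\tau+K/n),$$
where $\tau=\tau(\mu)$. Since $|q_a|\le\Lambda$,
$$\Delta(\nu')\le\Delta(\mu)+\eta+C\Lambda^2\tau/\eta+C\Lambda K/n .$$

In $\Delta(\nu)$, replace $P_\nu$ by the empirical law of $n|\mathcal N'|^2$ simulated draws. The largest resulting error over $\mathcal N'$ has expectation at most $C\Lambda\rho$, and we add it to $\xi$. Each supremum over $\mathcal A_{\hat a}$ now ranges over halfspace partitions of polynomially many points in bounded dimension. These can be enumerated in polynomial time. The proof of Theorem 1 then applies with larger constants. ∎

### A.7. Proof of Theorem 2

The upper bound is (1).

**Step 1. Alternatives.** Take disjoint item sets $D_1,\dots,D_K$ of size $J_0=\lfloor J/K\rfloor$. Put $\lambda=32K\varepsilon$, which is at most $(1-2\delta)^2$ when $\varepsilon\le c/K$, and $s=\sqrt{\lambda/J_0}$. For $v\in\{\pm1\}^J$, let $\mu_v$ be the law of
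$$\theta_j=(1+s z_kv_j)/2\qquad (j\in D_k),$$
where $z_1,\dots,z_K$ are independent uniform signs. Unused items have $\theta_j=1/2$.

**Step 2. Their misfit.** Let $\phi=(1,f_1,\dots,f_K)^\top$, where
$$f_k(x)=\operatorname{Im}\prod_{j\in D_k}\big\{1+\mathrm i\,v_j(2x_j-1)/\sqrt{J_0}\big\}.$$
Then $\|\phi\|^2\le1+eK\le4K$. Also $\mathbb E[f_k(X)\mid z]=z_kb$, where
$$b\ge\sin\{J_0\arctan(\sqrt\lambda/J_0)\}\ge\sqrt\lambda/2 .$$
Under $\mu_v$, the expectation of $\phi(X)\phi(X')^\top$ is $\operatorname{diag}(1,b^2,\dots,b^2)$. Its $K+1$ singular values are all at least $\lambda/4$. Under $\nu\in\mathcal N_K$, the expectation has rank at most $K$. The two matrices differ by at most $8K\,\mathrm{TV}(P_{\mu_v},P_\nu)$ in operator norm. Thus $d_K(\mu_v)\ge\varepsilon$.

**Step 3. Indistinguishability.** Let $P_{1/2}$ be the law with all $\theta_j=1/2$. Let $S$ be a sum of $J_0$ independent uniform signs. The standard second moment calculation, with $v$ uniform, gives
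$$1+\chi^2\big(\mathbb E_vP_{\mu_v}^{\otimes N}\,\|\,P_{1/2}^{\otimes N}\big)\le\{\mathbb E\cosh^N(Ms^2S)\}^K\le(1-NM^2\lambda^2/J_0)^{-K/2}.$$
The last step uses $\mathbb Ee^{tS^2/2}\le(1-tJ_0)^{-1/2}$ for $0\le t<1/J_0$. If $KNM^2\lambda^2\le J_0/2$, the bound is at most $\sqrt2$. The total variation distance is then below $1/2$, so the two errors cannot both be at most $1/4$. This proves the first lower bound.

**Step 4. Dependence on $K$.** Apply Lemma 6 with $s=1-2\delta$ and $m=\lceil e^\omega\rceil$. When $J\ge C\log(2K)$, we have $m\ge K$, and $d_K(\mu^{(m)})\ge1/2$ with probability at least $0.9$. Also $\mu^{(K)}\in\mathcal N_K$. The averaged sample laws under these two random measures are within $N^2/K$ in total variation. The worst-case errors therefore sum to at least $0.9-N^2/K$. ∎

### A.8. Proofs of Theorem 3 and Remark 1

We may assume $J\ge2$. Use Lemma 6 with $m=\lceil e^\omega\rceil$.

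In case (a), take $s=1-2\delta$. Then $P_{\mu_0}=P_{1/2}$ is a null distribution.

In case (b), take $s^2=(1-2\delta)^2\varepsilon/(M\sqrt J)$. Then
$$1+\chi^2(P_{\mu_0}\|P_{1/2})\le\cosh^J(Ms^2)\le e^{\varepsilon^2/2},$$
so $d_K(\mu_0)\le\varepsilon$.

In both cases $\omega\ge c'x$ for a constant $c'>0$. By Lemma 6, the worst-case errors against $\{d_K\ge1-3\sqrt Ke^{-\omega/2}\}$ sum to at least $1-N^2e^{-\omega}-2e^{-\omega/2}$. Taking $c=c'/4$ proves Theorem 3.

For Remark 1, take $s^2=100\log N/J$. Then $N^2/m\to0$, and $d_1(\mu^{(m)})\to1$ in probability. It suffices to analyze Qing's statistic $T_1$ under $\mu_0$. This is the spectral norm of the column-centered response matrix, with each column divided by the square root of $N$ times its fitted binomial variance, minus $1+\sqrt{J/N}$.

Under $\mu_0$, the responses are independent with mean $M/2$ and variance $M\{1+(M-1)s^2\}/4$. The fitted variances are uniformly $M/4-O_P(\log N/N)$. A matrix of independent, uniformly bounded, standardized entries has norm at most $\sqrt N+C\sqrt J$ with probability at least $1-2e^{-J}$ (Vershynin, 2018, Theorem 4.6.1). Centering the columns cannot increase this norm. Thus $T_1\le CN^{-1/4}$ with probability tending to one, which is below the default threshold $N^{-1/5}$. ∎

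## Appendix B. Technical lemmas

**Lemma 3 (Second-order interpolation).** Let $a=(a_1,\dots,a_m)$ and the random blocks be as in A.1. Define
$$G_a(z)=\mathbb E_*\prod_{k\le m}\min\{1,\|(z-a_k)_{B_k}\|^2\}.$$
There is a space $\mathcal L_a$ of dimension $\lesssim J$ such that, for all $\theta\in[0,1]^J$,
$$\operatorname{dist}(P_\theta,\mathcal L_a)\lesssim G_a(\theta)+\|\theta^\perp\|^2 .$$

**Lemma 4 (Bounded features).** For $B\subseteq[J]$, let $v$ be uniform on a fixed orthonormal basis of $\{z_B:z\in\mathcal V\}$, with $v=0$ if this space is trivial. Let $t$ be independent and uniform on $[0,1/(5K)]$. Put $w=tv$ and
$$\Phi_w(z)=\prod_{j\in B}(1+\mathrm iw_jz_j).$$
On $[-1,2]^J$, the modulus and Lipschitz constant of $\Phi_w$ are at most $e^2$. For $y,z\in\mathcal V\cap[-1,2]^J$,
$$\mathbb E|\Phi_w(y)-\Phi_w(z)|^2\ge cK^{-4}\min\{1,\|(y-z)_B\|^2\}.$$

**Lemma 5 (Local certificate).** Let $a_1,\dots,a_K\in\mathcal C$ lie in a subspace $\mathcal U$ of dimension at most $2K$. Fix $B\subseteq[J]$, $k\in[K]$ and $Y\ge C_1K$. There are a function $q$ of $(X_B,X'_B)$ with $|q|\le Y^C$, and a space $\mathcal S$ of signed measures on $\{0,1\}^B$ of dimension at most $K$, with the following properties.

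1. $P_\theta q\ge0$ for all $\theta\in[0,1]^J$.
2. $P_{a_l}q\le Y^{-1}\exp\{C_2\|(a_l-a_k)_B\|^2\}$ for all $l$.
3. If $\theta\in[0,1]^J$ is within $Y^{-7}$ of $\mathcal U$ and $P_\theta q\le1$, then $\operatorname{dist}(p_{\theta_B},\mathcal S)\le1/Y$.

**Lemma 6 (Random classes).** Let $M\ge1$, $J\ge2$, $0<s\le1-2\delta$ and $\omega=\lfloor J/2\rfloor s^2/16$. Let $\mu_0$ be uniform on $\{(1-s)/2,(1+s)/2\}^J$. Let $\mu^{(m)}$ be the empirical measure of $m$ independent draws from $\mu_0$.

1. $\mathrm{TV}(\mathbb EP_{\mu^{(m)}}^{\otimes N},P_{\mu_0}^{\otimes N})\le N^2/(2m)$.
2. If $m=\lceil e^\omega\rceil$, then $d_K(\mu^{(m)})\ge1-3\sqrt Ke^{-\omega/2}$ with probability at least $1-2e^{-\omega/2}$.

### B.1. Proof of Lemma 3

We may assume $\|\theta^\perp\|\le1$. Put $d_k=\theta-a_k$, so that $|d_{kj}|\le2$.

**Step 1. Removing distant profiles.** Let $I=\{k:\|d_k\|^2\le4K\}$ and
$$\Gamma=\sum_{(j_k)_{k\in I}\text{ distinct}}\ \prod_{k\in I}d_{kj_k}^2,$$
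with $\Gamma=1$ if $I$ is empty. Let $\tilde d_k=d_k$ for $k\in I$. Otherwise let $\tilde d_k$ be $d_k$ scaled down to squared length $4K$. Then $\min\{1,\|(d_k)_B\|^2\}\ge\|(\tilde d_k)_B\|^2/(4K)$. Averaging over the blocks gives
$$G_a(\theta)\ge(4K^2)^{-m}\sum_{j_1,\dots,j_m\text{ distinct}}\ \prod_{k\le m}\tilde d_{kj_k}^2 .$$
Sum out the indices with $k\notin I$ one at a time. Each contributes at least $4K-4(K-1)\ge1$. Hence $\Gamma\lesssim G_a(\theta)$, which settles the case $I=\varnothing$.

Otherwise choose $b\in\mathcal C$ within distance one of some $a_k$ with $k\in I$. The points $\theta$, $\Pi\theta$ and all $a_k$ with $k\in I$ lie within $C\sqrt K$ of $b$.

**Step 2. A Newton expansion.** Order the $MJ$ binary slots so that those of each item are consecutive. Regard vectors in $\mathbb R^J$ as indexed by slots. Put $s=2M|I|$. Choose $c_1,\dots,c_s$ from $(a_k)_{k\in I}$, in a way depending only on $(a,I)$, so that $c_M,c_{2M},\dots,c_s$ runs through this list twice. Put $c_{s+1}=\theta$.

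For slots $\boldsymbol\ell=(\ell_1<\dots<\ell_t)$ with $0\le t\le s$, set $\ell_0=0$ and $\ell_{t+1}=MJ+1$. Define a product signed measure $H_{\boldsymbol\ell}$ as follows. Its factor at each of $\ell_1,\dots,\ell_t$ is $(-1,1)$. Its factor at $\ell_{i-1}<\ell<\ell_i$ is $(1-c_{i\ell},c_{i\ell})$.

Telescope $P_\theta-P_{c_1}$ by changing one slot at a time. In each term, the slots after the changed one still have parameter $\theta$. Telescope these against $c_2$, and continue. After $s$ rounds,
$$P_\theta=\sum_{t=0}^s\ \sum_{\ell_1<\dots<\ell_t}\ \prod_{i\le t}(\theta-c_i)_{\ell_i}\,H_{\boldsymbol\ell}.\tag{3}$$
For $t<s$, the measure $H_{\boldsymbol\ell}$ depends only on $(a,I,\boldsymbol\ell)$.

**Step 3. A dimension-free bound.** We claim that, for all real coefficients,
$$\Big\|\sum_{\boldsymbol\ell}\gamma_{\boldsymbol\ell}H_{\boldsymbol\ell}\Big\|_1^2\lesssim\sum_{\boldsymbol\ell}\gamma_{\boldsymbol\ell}^2 .\tag{4}$$
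Let $\sigma_\ell^2=b_\ell(1-b_\ell)$ and $\hat g(S)=\sum_xg(x)\prod_{\ell\in S}(x_\ell-b_\ell)/\sigma_\ell$. Cauchy–Schwarz and Parseval's identity in $L^2(P_b)$ give $\|g\|_1^2\le\sum_S\hat g(S)^2$.

The coefficient $\hat H_{\boldsymbol\ell}(S)$ vanishes unless $\boldsymbol\ell\subseteq S$. Since $S$ has $2^{|S|}$ subsets, the left side of (4) is at most
$$\sum_{\boldsymbol\ell}\gamma_{\boldsymbol\ell}^2\sum_S2^{|S|}\hat H_{\boldsymbol\ell}(S)^2
=\sum_{\boldsymbol\ell}\gamma_{\boldsymbol\ell}^2\prod_{\ell\in\boldsymbol\ell}\frac2{\sigma_\ell^2}\prod_{\ell\notin\boldsymbol\ell}\Big\{1+\frac{2(z_\ell-b_\ell)^2}{\sigma_\ell^2}\Big\}.$$
Here $z_\ell$ is the parameter of $H_{\boldsymbol\ell}$ at slot $\ell$. These parameters come from at most $K+1$ points within $C\sqrt K$ of $b$. Thus $\sum_\ell(z_\ell-b_\ell)^2\le CK^2$, and (4) follows.

**Step 4. The remainder.** In a term of (3) with $t=s$, the slots $\ell_M,\ell_{2M},\dots,\ell_s$ belong to distinct items, because successive ones are at least $M$ apart. Summing over the other slots without restriction gives
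$$\sum_{\ell_1<\dots<\ell_s}\ \prod_{i\le s}(\theta-c_i)_{\ell_i}^2\le(4MK)^s\,\Gamma^2 .$$
By (4), the sum of these terms has norm $\lesssim\Gamma\lesssim G_a(\theta)$.

**Step 5. The linear space.** In the terms with $t<s$, substitute $\theta-c_i=(\Pi\theta-c_i)+\theta^\perp$ and expand. By (4), the products containing at least two factors $\theta^\perp$ have total norm $\lesssim\|\theta^\perp\|^2$.

What remains is a polynomial of degree less than $s$ in the at most $K$ coordinates of $\Pi\theta$, and is affine in $\theta^\perp$. It has at most $\binom{K+s}{K}(J+1)$ coefficients, each a signed measure depending only on $(\mathcal V,a,I)$. Let $\mathcal L_a$ be the span of these coefficients over all nonempty $I\subseteq[m]$. ∎

### B.2. Proof of Lemma 4

We have $1\le|\Phi_w(z)|\le e^{2\|w\|^2}\le e^2$ and $|\partial_j\Phi_w(z)|\le e^2|w_j|$. This proves the first claim.

Let $d=(y-z)_B\ne0$. With probability at least $1/K$, the vector $v$ satisfies $D:=|\langle v,d\rangle|\ge\|d\|/\sqrt K$. Fix such a $v$, and put $t_0=1/(5K)$. The difference between the arguments of $\Phi_{tv}(y)$ and $\Phi_{tv}(z)$ is
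$$\varphi(t)=\sum_{j\in B}\int_{v_jz_j}^{v_jy_j}\frac{t\,du}{1+t^2u^2}.$$
The $t$-derivative of the integrand is within $3t^2u^2\le12t^2$ of one. Therefore, on $[0,t_0]$,
$$|\varphi'(t)-\langle v,d\rangle|\le12t_0^2\|d\|\le D/2 .$$
So $\varphi$ is monotone, starts at zero, and has $D/2\le|\varphi'|\le3D/2$.

Both moduli are at least one, so $|\Phi_{tv}(y)-\Phi_{tv}(z)|^2\ge4\sin^2(\varphi(t)/2)$. Finally,
$$\frac1{t_0}\int_0^{t_0}\sin^2\frac{\varphi(t)}2\,dt\ge\frac2{3Dt_0}\int_0^{Dt_0/2}\sin^2\frac u2\,du\ge c\min\{1,D^2t_0^2\}.$$
Multiplying by the probability $1/K$ completes the proof. ∎

### B.3. Proof of Lemma 5

Assume $B\ne\varnothing$, and take $C_1$ large. For $j\in B$, put
$$u_j(z)=\frac{z_j-a_{kj}}{\sqrt{a_{kj}(1-a_{kj})}} .$$
Then $|u_j|\le C$ on $[0,1]^J$. Since $a_k\in\mathcal U$, the image $\mathcal U'=u(\mathcal U)$ is a linear space of dimension at most $2K$. Let $\Pi'$ be the projection onto it. Norms and projections of functions below refer to the product law $p_{(a_k)_B}$.

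**Step 1. Cells.** Call $\sum_{j\in F}\Pi'_{jj}$ the leverage of $F\subseteq B$. The total leverage is at most $2K$. For any $\lambda>0$, a set can be divided greedily into cells such that each is a singleton or has leverage at most $2\lambda$, and all but at most one have leverage above $\lambda$.

Divide $B$ with $\lambda=Y^{-2}$ into at most $Y^3$ coarse cells. Divide each of these with $\lambda=Y^{-13}$. This gives fine cells $F_1,\dots,F_T$ with $T\le Y^{14}$, ordered so that each coarse cell is consecutive. Call $t$ a checkpoint if $F_t$ ends a coarse cell.

**Step 2. Successive projections.** Let $\mathcal E_t$ be the restriction of $\mathcal U'$ to $F_t$, or all of $\mathbb R$ if $F_t$ is a singleton. Let $\Pi_t$ project onto $\mathcal E_t$. Let $\mathcal H_t$ be spanned by $1$ and the functions $x\mapsto\langle v,u(x)_{F_t}\rangle$ with $v\in\mathcal E_t$. Define
$$L_t^\theta(x)=\prod_{j\in F_1\cup\dots\cup F_t}\{1+u_j(\theta)u_j(x)\},\qquad \psi_t^\theta(x)=1+\langle\Pi_tu(\theta)_{F_t},u(x)_{F_t}\rangle .$$
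The function $L_t^\theta$ is the likelihood ratio on the first $t$ cells. Its projection onto $\mathcal H_1\otimes\dots\otimes\mathcal H_t$ is $\Psi_t^\theta=\psi_1^\theta\cdots\psi_t^\theta$.

Let $\mathcal S_0$ be the constants and $\mathcal S_t=\operatorname{span}\{\Psi_t^{a_l}:l\le K\}$. Let $\mathcal W_t$ be the orthogonal complement of $\mathcal S_t$ in $\mathcal S_{t-1}\otimes\mathcal H_t$. Its dimension is at most $K(2K+1)$.

Let $v_t$ and $r_t$ be the norms of the projections of $L_t^\theta$ onto $\mathcal S_t$ and $\mathcal W_t$. Pythagoras' identity gives
$$v_t^2+r_t^2=v_{t-1}^2\|\psi_t^\theta\|_2^2,\qquad v_0=1 .$$
Dividing by $\|\Psi_t^\theta\|_2^2\ge1$ and summing yields $v_t^2/\|\Psi_t^\theta\|_2^2\ge1-\sum_{i\le t}r_i^2$. Consequently
$$\|L_t^\theta\|_2^2-v_t^2\le\|L_t^\theta\|_2^2\Big(\zeta+\sum_{i\le t}r_i^2\Big),\qquad \zeta=\sum_{i\le T}\log\frac{\prod_{j\in F_i}\{1+u_j(\theta)^2\}}{1+\|\Pi_iu(\theta)_{F_i}\|^2}.\tag{5}$$
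Every term of $\zeta$ is nonnegative.

**Step 3. The function $q$.** Form a list $\mathcal F$ as follows. At each stage $t$, include an orthonormal basis of $\mathcal W_t$ multiplied by $Y^4$. At each checkpoint, also include an orthonormal basis of $\mathcal S_t$ multiplied by $4Y^{-5/2}$. Then $|\mathcal F|\le Y^{16}$.

Each factor of $L_t^\theta$ has fourth moment at most $1+Cu_j(\theta)^2$. So $\|L_t^\theta\|_4\le\|L_t^\theta\|_2^{C_3}$ for some $C_3\ge1$. Put $b=Y^{30+6C_3}$ and $\bar f=f\mathbf 1\{|f|\le b\}$. Since $\|f-\bar f\|_{4/3}\le b^{-1/2}\|f\|_2^{3/2}$, Hölder's inequality gives
$$\sum_{f\text{ of stage}\le t}\{p_\theta(f-\bar f)\}^2\le Y^{-2-6C_3}\|L_t^\theta\|_2^{2C_3}.\tag{6}$$
Define
$$q=2\cdot\mathbf 1\{\|\Pi'u(X)\|>Y/2\}+\sum_{f\in\mathcal F}\bar f(X)\bar f(X'),\qquad \mathcal S=\{g\,p_{(a_k)_B}:g\in\mathcal S_T\}.$$
Then $|q|\le Y^C$ and
$$P_\theta q=2p_\theta\{\|\Pi'u(X)\|>Y/2\}+\sum_f(p_\theta\bar f)^2\ge0 .$$
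This proves property 1. Independence of the coordinates also gives
$$p_\theta\|\Pi'\{u(X)-u(\theta)\}\|^2\le CK .\tag{7}$$

**Step 4. Property 2.** Let $\theta=a_l$ and $u=u(a_l)$. All $r_t$ vanish, and $v_t^2\le\|L_T^\theta\|_2^2\le e^{\|u\|^2}$. Hence $\sum_f(p_\theta f)^2\le16Y^{-2}e^{\|u\|^2}$. By (6), (7) and Markov's inequality,
$$P_{a_l}q\le8Y^{-2}(\|u\|^2+CK)+34Y^{-2}e^{C_3\|u\|^2}\le Y^{-1}e^{C_3\|u\|^2}.$$
Take $C_2=C_3/\{\delta(1-\delta)\}$.

**Step 5. Property 3.** Write $u=u(\theta)$ and $u''=u-\Pi'u$. Then $\|u''\|\le CY^{-7}$.

Since $P_\theta q\le1$, the event $\|\Pi'u(X)\|\le Y/2$ has probability at least $1/2$. By (7), the event $\|\Pi'\{u(X)-u\}\|\le Y/4$ has probability at least $3/4$. These events intersect, so $\|u\|\le Y$.

A nonsingleton cell $F$ formed at level $\lambda$ therefore has
$$\|u_F\|^2\le4\lambda Y^2+2\|u''\|^2 .$$
In particular, $\|L_t^\theta\|_2^2$ grows by at most a constant factor across each coarse cell. Singletons contribute nothing to $\zeta$, and each other fine cell contributes at most $\|u''_F\|^2+\|u_F\|^4/2$. Thus $\zeta\le CY^{-9}\le Y^{-8}$.

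Let $t$ be the first checkpoint with $\|L_t^\theta\|_2^2>Y^5$, or $t=T$ if there is none. Then $\|L_t^\theta\|_2^2\le CY^5\le Y^6$. By (6) and $P_\theta q\le1$,
$$\sum_{f\text{ of stage}\le t}(p_\theta f)^2\le4 .$$
It follows that $\sum_{i\le t}r_i^2\le4Y^{-8}$ and $v_t^2\le Y^5/4$. Now (5) gives
$$\|L_t^\theta\|_2^2-v_t^2\le5CY^{-3}\le Y^{-2}.$$
Hence $\|L_t^\theta\|_2^2<Y^5$, so $t=T$. The last display then says that $L_T^\theta$ is within $1/Y$ of $\mathcal S_T$ in $L^2$, and therefore in $L^1$. ∎

### B.4. Proof of Lemma 6

Part 1 is the usual birthday argument. Given that the $N$ subjects select distinct indices among the $m$ draws, their profiles are independent with law $\mu_0$. A repeated index has probability at most $N^2/(2m)$.

For part 2, write the draws as $(\mathbf 1+sv^l)/2$ with $v^l\in\{\pm1\}^J$. Take two disjoint sets of $\lfloor J/2\rfloor$ items. On each, estimate a subject's index by maximizing the inner product of $v^l$ with $2X-\mathbf 1$, where $X$ is the first binary vector.

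Average over the draws. The score of a wrong index minus that of the true index is a sum of independent terms in $[-2,2]$ with mean $-s$. By Hoeffding's inequality, it is nonnegative with probability at most $e^{-2\omega}$.

Let $\beta$ be the probability, given the draws, that either estimate is wrong. Then $\mathbb E\beta\le2me^{-2\omega}\le4e^{-\omega}$. So $\beta\le2e^{-\omega/2}$ with probability at least $1-2e^{-\omega/2}$. Under $\mu^{(m)}$, the law of the pair of estimates is within $\beta$ of the uniform law on the diagonal of $[m]^2$.

Under any $K$-class model, this pair has a law of the form $Q(l,l')=\sum_k\pi_k\gamma_{kl}\gamma'_{kl'}$, where each $\gamma_k$ and $\gamma_k'$ is a probability vector. Its overlap with the uniform diagonal law is
$$\sum_l\min\{1/m,Q(l,l)\}\le m^{-1/2}\sum_k\sqrt{\pi_k}\sum_l\sqrt{\gamma_{kl}\gamma'_{kl}}\le\sqrt{K/m}.$$
Applying a function to the data cannot increase total variation. Hence $d_K(\mu^{(m)})\ge1-\beta-\sqrt{K/m}$, which proves part 2. ∎
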